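# Energy Minimization via an Accelerated Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampis, Chau, Letsios, Lucarelli and Milis gave a primal-dual algorithm for the speed-scaling preemptive open-shop problem with a common deadline, in which each processor and each job adjusts its own multiplier. They proved convergence, without a rate. We give an algorithm with the same local structure and a nearly optimal rate. For a fixed power exponent $\alpha>1$, it finds feasible speeds whose energy is within a factor $1+\varepsilon$ of the optimum in $O(\log(\nu/\varepsilon)/\sqrt{\varepsilon}+\log^2(\nu/\varepsilon))$ rounds, where $\nu$ is the number of constraints. Each round takes a linear number of real operations. The bound is independent of the works, and it holds under arbitrary additional packing constraints on the processing times. The best previous data-independent bound that we know for local algorithms is of order $1/\varepsilon$, up to logarithms. We also prove that every local algorithm needs $\Omega(1/\sqrt{\varepsilon})$ rounds, already for open shops without additional constraints.

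## 1 Introduction

A primal-dual algorithm for a convex program keeps a multiplier for each constraint and reads a primal solution from the Karush-Kuhn-Tucker (KKT) conditions. Devanur et al. [10] used this idea to compute market equilibria, and Bampis et al. [4] brought it to *speed scaling*. In that model a processor running at speed $s$ draws power $s^\alpha$, where $\alpha>1$. Executing work $w$ in time $x$ at constant speed thus costs energy $w^\alpha x^{1-\alpha}$.

We study the problem of [4], denoted by $O|pmtn,d|E$. There are $n$ jobs and $m$ processors. A job consists of operations, and each operation $e$ has a work $w_e>0$ and a prescribed processor. Operations may be preempted. Two operations may not overlap if they share a job or a processor. All work must be done by time $d$, with minimum energy.

We also allow any number of *budgets*. A budget is a constraint $\sum_e r_ex_e\le1$, with $r_e\ge0$, on the total processing times $x_e$. It may, for example, limit the time rented on a group of processors. We call the processors, jobs and budgets *resources*, and we write $\nu$ for their number. Without budgets, $\nu=n+m$.

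The updates in [4] are *local*, in the following sense. Initially a resource knows only its own constraint, the works of the operations in it, and the parameters $\alpha,\nu,\varepsilon$. In a *round*, each resource sends a message to its operations, and each operation replies. At the end, each operation announces its speed. One iteration of the algorithm of [4] takes two rounds. We ask how many rounds are needed to come within a factor $1+\varepsilon$ of the optimal energy.

**Related Work.** The main theorem of [4] states that its algorithm converges to an optimal solution. The speed of convergence is studied there by experiments. The problem without budgets also reduces to a convex cost flow [5]. Chen et al. [8] compute such flows to high accuracy in almost-linear time, and Wice [19] recently reached near-linear time for linear costs. Flow algorithms have a much better dependence on $\varepsilon$ than ours, but they are not local and do not handle general budgets.

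With budgets, choosing the speeds is exactly the weighted $\alpha$-fair packing problem [16]. Beck et al. [6] applied an accelerated gradient method to the dual of such problems, with bounds that depend polynomially on the data. Marašević et al. [15] gave a local algorithm with polylogarithmic dependence on the data. Diakonikolas et al. [11] improved its dependence on the accuracy to $\tilde O(1/\varepsilon)$ rounds for fixed $\alpha>1$ and $\tilde O(1/\varepsilon^2)$ rounds for $\alpha=1$, where $\tilde O$ hides logarithms of the size, the data and $1/\varepsilon$. For $\alpha=1$ and unit weights, Criado et al. [9] need $\tilde O(1/\varepsilon)$ rounds for error $\varepsilon$ per variable. For linear objectives, Diakonikolas and Kornowski [12] recently obtained nearly tight oracle bounds.

**Our contribution.** Sections 2 and 3 recall the convex program and its dual. In Section 4 we give a deterministic local algorithm that, for fixed $\alpha>1$, finds $(1+\varepsilon)$-optimal speeds in
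$$O\left(\frac{\log(\nu/\varepsilon)}{\sqrt\varepsilon}+\log^2(\nu/\varepsilon)\right)$$
rounds. This replaces the convergence statement of [4] by a rate for a wider class of instances, and it lowers the power of $1/\varepsilon$ in [11] from $1$ to $1/2$. The proof also covers weighted proportional fairness, which is the case $\alpha=1$. In Section 5 we show that no local algorithm achieves a smaller power.

We count arithmetic operations, powers and exponentials of real numbers at unit cost. Our bounds concern the computation of the speeds. As in [4], the timetable is then built centrally by a classical algorithm.

The three-sequence acceleration scheme and the averaging of primal responses come from [17, 2, 18]. Monotone increments, lower thresholds for multiplicative updates, and the use of nonnegativity in place of global smoothness are familiar from positive linear programming [20, 3, 1]. The new step is to bound the curvature in the direction of the momentum by the decrease of the loads during the preceding move. A reset rule ensures that this decrease is small wherever the bound is needed.

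## 2 Preliminaries

By convexity, it is best to run each operation at a constant speed. The energy is then determined by the processing times:
$$E(x)=\sum_e w_e^\alpha x_e^{1-\alpha}.$$
We write the constraint of each resource $v$ as $\sum_e r_{ve}x_e\le1$. For a processor or a job, $r_{ve}=1/d$ if $e$ belongs to $v$, and $r_{ve}=0$ otherwise. Let $R=(r_{ve})$, and let $N$ be the number of its nonzero entries. Sections 3 and 4 use only that $R$ is nonnegative and has no zero row or column. Inequalities between vectors or matrices are meant entrywise.

The *relaxed problem* is to minimize $E(x)$ subject to $Rx\le\mathbf 1$ and $x>0$. The following reduction is Theorem 1 of [4], and budgets do not affect it.

**Proposition 1.** *The relaxed problem has the same optimal value as the scheduling problem. Every feasible $x$ can be turned in polynomial time into a feasible schedule of energy $E(x)$.*

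*Proof.* The processing times of a feasible schedule satisfy $Rx\le\mathbf 1$, and its energy is at least $E(x)$. Conversely, given processing times, the algorithm of Gonzalez and Sahni [13] builds a preemptive schedule whose length is the largest total time of a job or a processor. For feasible $x$ this is at most $d$. The budgets depend only on $x$. □

## 3 The Convex Program and its Dual

To include proportional fairness, we allow $\alpha\ge1$ in this section and the next. Put
$$F(x)=\frac{E(x)}{\alpha-1}\quad(\alpha>1),\qquad F(x)=-\sum_ew_e\ln x_e\quad(\alpha=1).$$
The program $\min\{F(x):Rx\le\mathbf 1,\ x>0\}$ has a unique solution $x^*$. We write $F^*=F(x^*)$ and $E^*=E(x^*)$. For $\alpha=1$ we have $E^*=\sum_ew_e$.

Given multipliers $y\ge0$, the *price* of an operation is $\pi_e(y)=\sum_vr_{ve}y_v$. When all prices are positive, we define
$$x_e(y)=\frac{w_e}{\pi_e(y)^{1/\alpha}},\qquad \ell(y)=Rx(y).$$
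Thus operation $e$ runs at speed $\pi_e^{1/\alpha}$. We call $\ell_v(y)$ the *load* of $v$. By the KKT conditions [7], a vector $x$ is optimal if and only if there is $y^*\ge0$ with
$$x=x(y^*),\qquad \ell(y^*)\le\mathbf 1,\qquad y_v^*\,(1-\ell_v(y^*))=0\quad\text{for all }v. \tag{1}$$

We use the convex dual function
$$\Phi(y)=\max_{x>0}\ \{\langle y,\mathbf 1-Rx\rangle-F(x)\}.$$
The maximum is attained at $x(y)$, and $\nabla\Phi(y)=\mathbf 1-\ell(y)$. Taking $x=x^*$ gives $\Phi(y)\ge-F^*$, with equality at $y^*$. The tangent of $\Phi$ at a point $q$ is the affine function
$$L_q(y)=\langle y,\mathbf 1-\ell(q)\rangle-F(x(q))\ \le\ \Phi(y). \tag{2}$$
The Hessian of $\Phi$ is
$$H_{vv'}(y)=\frac1\alpha\sum_e r_{ve}r_{v'e}\,w_e\,\pi_e(y)^{-1-1/\alpha}.$$
Two facts follow from these formulas.

- Each $\ell_v$ is nonnegative, convex and nonincreasing, and $\ell(\theta y)=\theta^{-1/\alpha}\ell(y)$ for $\theta>0$.
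- The matrix $H(y)$ is symmetric and nonnegative, and its entries are nonincreasing in $y$.

## 4 The Accelerated Primal-Dual Algorithm

We start the multipliers at upper bounds, which extend those of [4, Proposition 1]. Each resource can compute its own bound
$$Y_v=\Big(\sum_{e:\,r_{ve}>0}r_{ve}^{1-1/\alpha}w_e\Big)^\alpha .$$

**Proposition 2.**
*(i) If $y>0$ and $y_v\ge Y_v$, then $\ell_v(y)\le1$.*
*(ii) For every $v$, we have $y^*_v\le Y_v\le E^*$.*
*(iii) We have $\Phi(Y)\le-F^*+\nu E^*$.*

*Proof.* Since $\pi_e(y)\ge r_{ve}y_v$, we have $\ell_v(y)\le(Y_v/y_v)^{1/\alpha}$ whenever $y_v>0$. This proves (i). Together with (1), it also gives $y_v^*\le Y_v$. By Hölder's inequality and $Rx^*\le\mathbf 1$,
$$Y_v^{1/\alpha}=\sum_{e:\,r_{ve}>0}(r_{ve}x_e^*)^{1-1/\alpha}\big(w_e^\alpha(x_e^*)^{1-\alpha}\big)^{1/\alpha}\le(E^*)^{1/\alpha}.$$
Finally, $\Phi(y)-\sum_vy_v$ is nonincreasing, so $\Phi(Y)-\Phi(y^*)\le\sum_v(Y_v-y_v^*)\le\nu E^*$. □

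Fix $0<\varepsilon\le1$. Let $\Lambda$ be the least positive integer with $\exp(\Lambda)\ge10^5\nu\Lambda^2/\varepsilon^2$. Then $2\le\Lambda=O(\log(2\nu/\varepsilon))$. Put
$$\sigma=\frac1{1152\Lambda},\qquad \bar A=\frac{2\Lambda}\varepsilon,\qquad f_v=\frac{\varepsilon Y_v}{4\nu}.$$
Round $t$ has a weight $a_t$, defined by
$$A_0=\frac1\nu,\qquad a_t=\min\big\{\sigma A_{t-1},\sqrt{\sigma A_{t-1}}\big\},\qquad A_t=A_{t-1}+a_t .$$
Let $T$ be the first index with $A_T\ge\bar A$, and let $S=A_T-A_0\ge\Lambda/\varepsilon$. With the convention $a_0=a_1$, we have for $1\le t\le T$
$$\frac{A_t}{A_{t-1}}\le1+\sigma,\qquad 1\le\frac{a_t}{a_{t-1}}\le1+\sigma,\qquad \frac{a_t^2}{A_{t-1}}\le\sigma,\qquad \frac{a_t}{A_t}\ge\frac\sigma{2\bar A}. \tag{3}$$

Each resource keeps a multiplier $y_v$ and a *momentum* $z_v\ge f_v$. It announces a weighted average $q_v$ of the two and observes its load. In a *regular step*, it changes the momentum multiplicatively, upwards if it is overloaded and downwards otherwise. If its load is too low, it performs a *reset* instead, which returns the momentum to $f_v$. The output is an average of the processing times over all rounds.

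**Algorithm 1**

1. Set $y^0=Y$ and $z^1=f$.
2. For $t=1,\dots,T$:
   - (a) Each resource $v$ announces $q_v^t=(A_{t-1}y_v^{t-1}+a_tz_v^t)/A_t$.
   - (b) Each operation $e$ replies with $x_e^t=x_e(q^t)$.
   - (c) Each resource $v$ computes $g_v^t=a_t(\ell_v(q^t)-1)$.
   - (d) If $g_v^t\ge-1/12$ (regular step), it sets $h_v^t=(\exp(g_v^t)-1)z_v^t$ and $z_v^{t+1}=\max\{f_v,\,z_v^t+h_v^t\}$.
   - (e) Otherwise (reset), it sets $h_v^t=0$ and $z_v^{t+1}=f_v$.
   - (f) It sets $y_v^t=q_v^t+(a_t/A_t)h_v^t$.
3. Let $\bar x=\frac1S\sum_{t=1}^Ta_tx^t$. Return the processing times $\bar x/(1+\varepsilon)$.

For the analysis, put $q^0=Y$, $h^0=0$ and $g^0=a_0(\ell(Y)-\mathbf 1)\le0$. The passage from $q^{t-1}$ to $q^t$ consists of a small uniform contraction followed by the move
$$u^t=q^t-\frac{A_{t-1}}{A_t}q^{t-1}=\frac{a_tz^t+a_{t-1}h^{t-1}}{A_t}.$$
We first show that this move is positive. Hence $q^t>0$ throughout, and loads can rise only through the contraction.

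**Lemma 1.** *For $1\le t\le T$, we have $u^t\ge\frac56\frac{a_t}{A_t}z^t$. If $g_v^{t-1}\le1/12$, then also $u_v^t\le\frac76\frac{a_t}{A_t}z_v^t$ and*
$$g_v^t\ \le\ a_t\big(\ell_v(q^t-u^t)-1\big)\ \le\ g_v^{t-1}+2\sigma. \tag{4}$$

*Proof.* If $h_v^{t-1}\ne0$, then round $t-1$ was regular for $v$, and
$$h_v^{t-1}=\big(1-\exp(-g_v^{t-1})\big)\big(z_v^{t-1}+h_v^{t-1}\big).$$
The second factor lies in $(0,z_v^t]$. The first is at least $-1/6$, and it is at most $1/6$ if $g_v^{t-1}\le1/12$. Since $a_{t-1}\le a_t$, both bounds on $u^t$ follow.

The first inequality in (4) holds because $u^t\ge0$. For the second, homogeneity and $\alpha\ge1$ give $\ell(q^t-u^t)\le(A_t/A_{t-1})\,\ell(q^{t-1})$. Therefore
$$a_t\big(\ell_v(q^t-u^t)-1\big)\le\frac{a_t^2}{A_{t-1}}+\rho\,g_v^{t-1},\qquad \rho=\frac{A_t}{A_{t-1}}\cdot\frac{a_t}{a_{t-1}}.$$
By (3), the first term is at most $\sigma$, and $1\le\rho\le1+3\sigma$. Thus $(\rho-1)g_v^{t-1}\le\sigma$, which proves (4). □

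Since an overload builds up slowly, the momentum has time to stop it.

**Lemma 2.** *For $1\le t\le T$ and every $v$, we have $g_v^t\le1/12$ and $z_v^{t+1}\le\exp(\Lambda)f_v$.*

*Proof.* Suppose that $g_v^t>0$. Proposition 2(i), Lemma 1 and (3) give $Y_v>q_v^t\ge u_v^t\ge\sigma z_v^t/(4\bar A)$. Hence
$$g_v^t>0\quad\Longrightarrow\quad z_v^t<\frac{4\bar AY_v}\sigma=\frac{36864\,\nu\Lambda^2}{\varepsilon^2}f_v\le\frac12\exp(\Lambda)f_v. \tag{5}$$

Now let $t$ be the first round with $g_v^t>1/12$. By (4),
$$g_v^{t-i}>\frac1{12}-2\sigma i\ge\frac1{24}\qquad\text{for }0\le i\le\min\{t,24\Lambda\}.$$
As $g_v^0\le0$, we must have $t>24\Lambda$. Each of the $24\Lambda$ rounds before $t$ multiplied the momentum of $v$ by at least $\exp(1/24)$. So $z_v^t\ge\exp(\Lambda)f_v$, contradicting (5).

The momentum increases only when $g_v^t>0$, and then by a factor of at most $\exp(1/12)<2$. The second claim therefore follows from (5). □

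Next we bound the average load. A reset discards the information stored in the momentum, but the underload that follows it makes up for the loss.

**Lemma 3.** *We have $R\bar x\le(1+\varepsilon)\mathbf 1$.*

*Proof.* Fix $v$. Since $(R\bar x)_v-1=\frac1S\sum_{t=1}^Tg_v^t$ and $S\ge\Lambda/\varepsilon$, it suffices to prove $\sum_{t=1}^Tg_v^t\le\Lambda$. We cut the rounds into consecutive blocks. Let $t$ be the first round not yet assigned.

If $t$ is regular for $v$, it forms a block by itself, and $g_v^t\le\ln(z_v^{t+1}/z_v^t)$.

If $t$ is a reset, its block consists of the rounds $t,\dots,t+24\Lambda-1$, as far as they exist. By (4) and Lemma 2, each of them has $g_v<-1/24$. If the block is complete, its sum is at most $-\Lambda$. By Lemma 2, this is at most $\ln(z_v^{t+24\Lambda}/z_v^t)$.

Only the last block can be incomplete, and then its sum is negative. The bounds for the complete blocks telescope to $\ln(z_v^{t'}/f_v)\le\Lambda$, for some $t'\le T+1$. □

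The next lemma shows that a load which is still high has not fallen much, and cannot collapse in the following round.

**Lemma 4.** *If round $t$ is regular for $v$, then*
$$\ell_v(q^t-u^t)-\ell_v(q^t)\le\frac1{4a_t}. \tag{6}$$
*If moreover $t<T$, then $g_v^{t+1}\ge-1$.*

*Proof.* By (4) and Lemma 2, the left side of (6) multiplied by $a_t$ is at most $\frac1{12}+2\sigma+\frac1{12}\le\frac14$.

Lemma 2 gives $z^{t+1}\le\exp(1/12)z^t$ in every coordinate. By Lemma 1 and (3),
$$u^{t+1}\le\tfrac75(1+\sigma)\exp(1/12)\,u^t\le2u^t.$$
Thus $q^{t+1}\le q^t+2u^t$. By monotonicity of $\ell_v$ and its convexity along the direction $u^t$,
$$\ell_v(q^{t+1})\ge\ell_v(q^t+2u^t)\ge\ell_v(q^t)-2\big(\ell_v(q^t-u^t)-\ell_v(q^t)\big)\ge1-\frac7{12a_t}.$$
Hence $g_v^{t+1}\ge-\frac7{12}(1+\sigma)\ge-1$. □

We can now bound the error of the tangent. This estimate replaces the Lipschitz constant in the usual analysis of accelerated methods.

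**Lemma 5.** *For $1\le t\le T$, we have $y^t>0$ and*
$$A_t\big(\Phi(y^t)-L_{q^t}(y^t)\big)\le\sum_v\frac{(h_v^t)^2}{3z_v^t}.$$

*Proof.* We omit the superscript $t$. Let $\delta=y-q=(a_t/A_t)h$. Lemma 2 gives $|h|\le z/6$, so $|\delta|\le u/5$ by Lemma 1. Every point of the segment from $q$ to $y$ is therefore at least $q-u/2>0$. On this segment, the Hessian is entrywise at most $G=H(q-u/2)$.

If $\delta_v\ne0$, the round is regular for $v$. The gradient of $\ell_v$ at $q-u/2$ is minus row $v$ of $G$. Convexity, monotonicity and (6) give
$$\tfrac12(Gu)_v\le\ell_v(q-u)-\ell_v(q-u/2)\le\ell_v(q-u)-\ell_v(q)\le\frac1{4a_t}.$$
The matrix $G$ is symmetric and nonnegative, and $2|\delta_v\delta_{v'}|\le\delta_v^2u_{v'}/u_v+\delta_{v'}^2u_v/u_{v'}$. By Taylor's formula,
$$\Phi(y)-L_q(y)\le\frac12\sum_{v,v'}G_{vv'}|\delta_v\delta_{v'}|\le\frac12\sum_v\frac{\delta_v^2}{u_v}(Gu)_v\le\frac1{4a_t}\sum_v\frac{\delta_v^2}{u_v}.$$
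Lemma 1 gives $\delta_v^2/u_v\le\frac65(a_t/A_t)h_v^2/z_v$. The claim follows, since $\frac14\cdot\frac65<\frac13$. □

**Theorem 1.** *Let $\alpha\ge1$ and $0<\varepsilon\le1$, and let $R$ be any nonnegative matrix without zero rows or columns. Algorithm 1 performs*
$$T=O\left(\frac{\log(2\nu/\varepsilon)}{\sqrt\varepsilon}+\log^2(2\nu/\varepsilon)\right)$$
*rounds of $O(N)$ operations each, with absolute implied constants. Its output $x$ satisfies $Rx\le\mathbf 1$, and*
$$E(x)\le\exp\big(2(\alpha-1)\varepsilon\big)E^*\quad\text{if }\alpha>1,\qquad F(x)\le F^*+2\varepsilon\sum_ew_e\quad\text{if }\alpha=1.$$

*Proof.* While $A_{t-1}<1/\sigma$, we have $A_t=(1+\sigma)A_{t-1}$. This lasts for $O(\sigma^{-1}\log(\nu/\sigma))=O(\Lambda^2)$ rounds. Afterwards $\sqrt{A_t}-\sqrt{A_{t-1}}\ge\sqrt\sigma/3$, so there are $O(\sqrt{\bar A/\sigma})=O(\Lambda/\sqrt\varepsilon)$ further rounds. A round needs one product with $R$, one with its transpose, and a constant number of operations per coordinate. Feasibility is Lemma 3.

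To bound the objective, note that $A_ty^t=A_{t-1}y^{t-1}+a_t(z^t+h^t)$. We apply the affine function $L_{q^t}$ to this convex combination. By (2) and Lemma 5,
$$A_t\Phi(y^t)\le A_{t-1}\Phi(y^{t-1})-a_tF(x^t)+\sum_vb_v^t,\qquad b_v^t=\frac{(h_v^t)^2}{3z_v^t}-g_v^t(z_v^t+h_v^t). \tag{7}$$
We claim that
$$b_v^t\le z_v^t-z_v^{t+1}+a_tf_v. \tag{8}$$
In both cases below we use $-g_v^t\le a_t$, which holds because loads are nonnegative.

Suppose that round $t$ is regular for $v$. Put $\theta=h_v^t/z_v^t$, so that $g_v^t=\ln(1+\theta)$ and $|\theta|\le1/6$. In this range $(1+\theta)\ln(1+\theta)\ge\theta+\theta^2/3$. Hence $b_v^t\le-h_v^t$. Since $z_v^t\ge f_v$, we also have
$$z_v^{t+1}-z_v^t-h_v^t=\max\{0,\ f_v-z_v^t\exp(g_v^t)\}\le f_v\max\{0,-g_v^t\}\le a_tf_v.$$
These two bounds give (8).

Suppose that round $t$ is a reset. Then
$$b_v^t=-g_v^t(z_v^t-f_v)-g_v^tf_v.$$
If $z_v^t>f_v$, then $t>1$ and round $t-1$ was regular for $v$, so $-g_v^t\le1$ by Lemma 4. Thus the first term is always at most $z_v^t-f_v=z_v^t-z_v^{t+1}$. The second is at most $a_tf_v$. This proves (8).

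We sum (7) over all rounds and use (8) and the convexity of $F$:
$$S\,F(\bar x)\le A_0\Phi(Y)-A_T\Phi(y^T)+(1+S)\sum_vf_v .$$
Here $\Phi(y^T)\ge-F^*$. Proposition 2 gives $A_0\Phi(Y)\le-A_0F^*+E^*$ and $\sum_vf_v\le\varepsilon E^*/4$. Since $S\ge2/\varepsilon$,
$$F(\bar x)\le F^*+\frac{E^*}S+\frac{1+S}S\cdot\frac{\varepsilon E^*}4\le F^*+\varepsilon E^*.$$
For $\alpha>1$ this says $E(\bar x)\le(1+(\alpha-1)\varepsilon)E^*$, and the final scaling multiplies the energy by $(1+\varepsilon)^{\alpha-1}$. For $\alpha=1$ the scaling adds $\ln(1+\varepsilon)\sum_ew_e$ to $F$. Both bounds follow. □

**Corollary 1.** *Let $\alpha>1$ and $0<\varepsilon\le1$. For $O|pmtn,d|E$, with or without budgets, the speeds of a feasible schedule of energy at most $(1+\varepsilon)E^*$ can be computed locally in*
$$O\left(\sqrt{\alpha/\varepsilon}\,\log(\alpha\nu/\varepsilon)+\log^2(\alpha\nu/\varepsilon)\right)$$
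*rounds of $O(N)$ operations each.*

*Proof.* Run Algorithm 1 with accuracy $\varepsilon/(4\alpha)$. The energy is at most $\exp(\varepsilon/2)E^*\le(1+\varepsilon)E^*$. Now apply Proposition 1. □

## 5 A Lower Bound on the Number of Rounds

The experiments of [4] single out $n=m$ as the difficult case. We show that some instances with $n=m$ are difficult for every local algorithm. We use an indistinguishability argument, as is usual for local computation [14]. The algorithm may use messages of any size, unlimited computation, distinct identifiers and shared random bits.

**Theorem 2.** *Fix $\alpha>1$, and let $\varepsilon$ be sufficiently small. Suppose that a local algorithm returns, on every instance and with probability at least $2/3$, feasible speeds of energy at most $(1+\varepsilon)E^*$. Then it needs $\Omega(1/\sqrt\varepsilon)$ rounds. This holds already without budgets, for $n=m=\Theta(1/\sqrt\varepsilon)$ and works in $[1,2]$.*

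*Proof.* Let $d=1$ and let $n$ be even. Place $n$ processors and $n$ jobs alternately on a cycle $v_1,\dots,v_{2n}$, with $v_0=v_{2n}$. For $1\le k\le2n$, operation $e_k$ belongs to $v_{k-1}$ and $v_k$.

In the first instance all works are $1$. The times $x_e=1/2$ and the multipliers $y_v=2^{\alpha-1}$ satisfy (1).

In the second instance the work of $e_1$ is $2^{1/\alpha}$, and all other works are $1$. Define $\xi\in(0,1)$ by $(\xi/(1-\xi))^\alpha=1+1/n$. Give time $\xi$ to the odd operations and $1-\xi$ to the even ones, so that all constraints are tight. With $U=\xi^{-\alpha}$, put
$$y_{v_{2j}}=\frac jnU\quad(1\le j\le n),\qquad y_{v_{2j+1}}=\Big(1-\frac jn\Big)U\quad(0\le j<n).$$
The price of $e_1$ is $2U$, and the other odd operations have price $U$. The even operations have price $(1+1/n)U=(1-\xi)^{-\alpha}$. Hence (1) holds, and these times are optimal. Writing $\rho=(1+1/n)^{1/\alpha}$, we see that the two optimal solutions differ in every coordinate by
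$$\xi-\frac12=\frac{\rho-1}{2(\rho+1)}\ge\frac1{12\alpha n}.$$

In both instances, the times $1/2$ show that $E^*\le2^{\alpha+1}n$. On the feasible set, each term of $E$ has second derivative at least $\alpha(\alpha-1)$. So every feasible $x$ satisfies $E(x)-E^*\ge\frac12\alpha(\alpha-1)\|x-x^*\|_2^2$. A correct output therefore lies within Euclidean distance $C\sqrt{\varepsilon n}$ of the optimum, where $C$ depends only on $\alpha$.

Suppose that the algorithm uses fewer than $n/2$ rounds. Run it on both instances with the same random bits. With probability at least $1/3$, both outputs are correct. Information advances by at most one operation per round, so the outputs agree on all operations at cyclic distance at least $n/2$ from $e_1$. There are at least $n$ of these. The triangle inequality on their coordinates gives
$$\frac{\sqrt n}{12\alpha n}\le2C\sqrt{\varepsilon n},\qquad\text{that is,}\qquad n\ge\frac1{24\alpha C\sqrt\varepsilon}.$$
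Choose $n$ to be the largest even integer below this threshold. The inequality then fails, so at least $n/2=\Omega(1/\sqrt\varepsilon)$ rounds are needed. □

## 6 Conclusions

For fixed $\alpha>1$, the number of rounds needed to compute $(1+\varepsilon)$-optimal open-shop speeds locally is $1/\sqrt\varepsilon$, up to logarithmic factors in $\nu/\varepsilon$. The upper bound is independent of the works and holds under arbitrary packing constraints on the processing times. On the instances of Theorem 2, the two bounds differ by a single factor $\log(1/\varepsilon)$, and we do not know whether it can be removed.

We also leave open the case of individual release dates and deadlines. There an operation can move between time intervals, so raising one multiplier may increase another load, and Lemma 1 no longer applies.
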